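# The Evaluation Complexity of Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-source adaptation, $p$ source predictors admit a distribution-weighted combination that is accurate on every mixture of the sources. Its weight vector is a Brouwer fixed point, and for general maps such a point requires exponentially many function evaluations. We ask how many this particular fixed point requires, for the squared loss. At any small fixed accuracy $\delta$, the answer is linear in $p$ up to a logarithmic factor: $O(p/\delta^2)$ evaluations of the source losses suffice, and $\Omega(p/\log p)$ are necessary. The search is inherently sequential: nearly linearly many rounds are needed even with polynomially many statistical queries of inverse-polynomial tolerance. For fixed $p$, a number of evaluations polynomial in $\log(1/\delta)$ suffices. No algorithm is polynomial in both $p$ and $\log(1/\delta)$.

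## 1 Introduction

Hospitals, speech services and retailers can often release a trained predictor and a model of their inputs, but not their labeled data. What they can do is report the loss of a predictor submitted to them. A learner who combines their predictors for an unknown mixture of their populations must then tune the combination through such reports, and each report costs a round of communication.

Mansour, Mohri and Rostamizadeh (2008) showed that a good combination exists. If each of $p$ predictors has loss at most $\epsilon$ on its own domain, then some weight vector $z$ defines a distribution-weighted combination with loss at most $\epsilon+\delta$ on every mixture. Hoffman, Mohri and Zhang (2017, 2018) extended this to stochastic labels. They proposed to find $z$ by DC-programming, which is guaranteed to reach only a stationary point. Cortes et al. (2021) use the same method. Cortes, Mohri and Zhong (2026) and Zemer, Mansour and Fine (2026) optimize over other families of combinations instead.

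The vector $z$ comes from Brouwer's theorem. Hoffman et al. (2017, Section 4) set aside general fixed-point algorithms because of the lower bound of Hirsch, Papadimitriou and Vavasis (1989), sharpened by Chen and Deng (2008). For general Lipschitz maps, the number of evaluations is exponential in the *product* of the dimension and the number of digits $b=\log_2(1/\delta)$. The maps arising in adaptation, however, form a special family. Does the barrier apply to them, and if not, what is their true cost? To our knowledge this has not been asked. We know of no lower bound for this family, and of no bound on the evaluations needed to find $z$ beyond the general exponential ones.

Our main contribution is to determine the cost at fixed accuracy, up to a factor $\log p$. We show that $O(p/\delta^2)$ evaluations suffice (Theorem 6) and that $\Omega(p/\log p)$ are necessary (Theorem 3). The lower bound counts *rounds*, and it allows arbitrary statistical queries, including gradients. For any $\theta>0$, there is a constant accuracy at which $p^{1-\theta}$ rounds are needed, even with a given polynomial number of queries of inverse-polynomial tolerance. No complexity assumption is used.

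We also determine the role of the accuracy. A single round of $O(b+\log p)^{2p}$ evaluations suffices (Theorem 7), while $2^{\Omega(\min\{p,b\})}$ evaluations are necessary (Theorem 4). Thus, up to logarithmic terms in the exponent, the cost is exponential in the *minimum* of $p$ and $b$.

Several of the ideas we use come from elsewhere. Solving a surrogate problem and learning from failed verifications is the method of Goldberg and Roth (2016) for concisely represented games. Our updates are the standard additive and multiplicative ones (Kivinen and Warmuth, 1997; Hardt and Rothblum, 2010). Revealing one hidden layer per round goes back to Nemirovski (1994), and related arguments appear in Kasiviswanathan et al. (2011) and Balkanski and Singer (2018). Brânzei and Li (2022) study rounds for general Brouwer maps. Lemma 1 is modeled on the characterization of excess demand by Sonnenschein (1973), Mantel (1974) and Debreu (1974), and it differentiates Walras' law as in Mantel (1976).

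## 2 Problem set-up

Let $\mathcal X$ be a finite input space of arbitrary size, and let $\mathcal Y=[0,1]$. An *instance* consists of $p\ge2$ distributions $D_k(x,y)=D_k(x)D(y|x)$ with a common conditional, and predictors $h_k\colon\mathcal X\to[0,1]$. We write
$$\mathcal L(D,h)=\mathbb E_{(x,y)\sim D}\big[(h(x)-y)^2\big],\qquad \epsilon=\max_k\mathcal L(D_k,h_k).$$
Let $\Delta$ be the simplex and $\Delta^\circ$ the set of its positive vectors. For any positive vector $z$, define
$$h_z(x)=\frac{\sum_k z_kD_k(x)h_k(x)}{\sum_k z_kD_k(x)},\qquad L_k(z)=\mathcal L(D_k,h_z).$$
Both are invariant under scaling of $z$. This is the rule of Hoffman et al. (2017) with smoothing parameter $\eta=0$. Appendix B extends the main lower bound to all $\eta$.

For $\delta\in(0,1)$, call $z\in\Delta^\circ$ *$\delta$-robust* if $\max_kL_k(z)\le\epsilon+\delta$. Equivalently, $h_z$ has loss at most $\epsilon+\delta$ on every mixture. The DC-program minimizes
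$$\gamma(z)=\max_kL_k(z)-\sum_kz_kL_k(z).$$
By convexity of the loss, $\sum_kz_kL_k(z)\le\sum_kz_k\mathcal L(D_k,h_k)\le\epsilon$. Hence $\gamma(z)\le\delta$ implies that $z$ is $\delta$-robust. Our algorithms achieve $\gamma(z)\le\delta$, and our lower bounds hold for the weaker goal of robustness.

An *evaluation* with tolerance $\tau$ takes $z$ and returns the $p$ values $L_k(z)$, each with an arbitrary error of at most $\tau$. More generally, a *statistical query* (Kearns, 1998) takes a source $k$ and a function $\phi\colon\mathcal X\times\mathcal Y\to[-1,1]$, and returns $\mathbb E_{D_k}[\phi]$ within $\tau$. An evaluation consists of $p$ statistical queries, and each derivative $\partial L_k/\partial\log z_j$ is one more. A *round* is a batch of queries chosen before any of them is answered.

Unless stated otherwise, the learner knows the marginals and the predictors, and accesses the labels only through queries. It may be randomized, and must succeed with probability at least $2/3$ for every instance and every valid way of answering. Computation between queries is not counted. We denote by $Q(p,\delta)$ the least number of evaluations with tolerance $\delta/20$ needed to find a $\delta$-robust vector.

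## 3 Theoretical analysis

This section contains the lower bounds. We first show how to build instances with prescribed losses (Section 3.1). We then assemble many small instances into one that forces a sequential search (Section 3.2). Last, we use one large instance to obtain the dependence on the accuracy (Section 3.3).

### 3.1 Instances with prescribed losses

Call a map $G\colon\Delta\to\mathbb R^r$, on the simplex of $\mathbb R^r$, *balanced* if $\sum_kz_kG_k(z)=0$ for all $z$. An instance with $r$ sources and labels in $\{0,1\}$ is a *$(\kappa,\beta)$-realization* of $G$ if, for all $j$, all $x$ and all $z\in\Delta^\circ$,
$$\Big|L_j(z)-\tfrac14-\kappa G_j(z)\Big|\le\kappa\beta,\qquad \Big|\mathcal L(D_j,h_j)-\tfrac14\Big|\le\kappa\beta,\qquad \Big|h_j(x)-\tfrac12\Big|\le\sqrt{\kappa\beta}.$$

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Fix $v_1,\dots,v_m\in[-1,1]^r$, exponents $n_1,\dots,n_m\in\{1,\dots,n\}$, $\beta\in(0,1)$, and $0<\kappa\le(\beta/(2^nmr))^{C_0}$. There are marginals and predictors such that every balanced map of the form*
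$$G_k(z)=\sum_{i=1}^m c_{k,i}\,(v_i\cdot z)^{n_i},\qquad |c_{k,i}|\le1,$$
*has a $(\kappa,\beta)$-realization with these marginals and predictors. Replacing $y$ by $1-y$ turns it into a $(\kappa,\beta)$-realization of $-G$.*

The proof is given in Appendix A. Only the conditional depends on the coefficients, so what the learner knows in advance reveals nothing about them.

**Corollary 2.** *Let $G$ be continuous and balanced, and let $\beta\in(0,1)$. For every sufficiently small $\kappa>0$, $G$ has a $(\kappa,\beta)$-realization that becomes one of $-G$ when its labels are flipped.*

*Proof.* Take a polynomial map $P$ within $\beta/4$ of $G$ in each coordinate. Then $G'_k=P_k-z\cdot P$ is balanced and within $\beta/2$ of $G_k$. On $\Delta$, every polynomial is a linear combination of positive powers of linear forms. Hence $G'/A$ has the form required by Lemma 1 for some $A\ge1$. Apply the lemma to it with parameters $A\kappa$ and $\beta/(2A)$. ∎

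### 3.2 Fixed accuracy and arbitrary statistical queries

**Theorem 3.** *For every integer $d\ge1$, there is $\delta_d>0$ such that the following holds for all $p$, all $M\ge1$ and all $\tau\in(0,1]$. Any algorithm that finds a $\delta_d$-robust vector with at most $M$ statistical queries of tolerance $\tau$ needs at least*
$$\Big\lfloor\frac{p}{2d\ell}\Big\rfloor-1\ \text{ rounds},\qquad\text{where }\ \ell=\big\lceil 8\,\tau^{-2/d}\ln(100M)\big\rceil .$$

The instance is arranged in layers, each holding a random string of signs. The labels disclose one string only to a query that correlates with an adjacent string, whereas a robust vector must encode all of them.

The difficulty is that robustness is a one-sided condition with constant slack. It does not fix the weights of the sources, and a source of large weight barely reacts to the others. We therefore add constraints that keep *most* weights in adjacent layers comparable, and show that the exceptions do not accumulate.

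*Proof.* Let $T=\lfloor p/(2d\ell)\rfloor-1$, which we may assume positive. Set
$$\alpha=\frac1{16d},\qquad B=\frac{6d}{\alpha},\qquad C=d+2,\qquad\beta=\frac{\alpha}{3C}.$$

**Step 1: three balanced maps.** There are layers $0,\dots,T$, each consisting of $d$ blocks of $\ell$ *units*. A unit $u$ owns two sources, $(u,+)$ and $(u,-)$. Its weight and its state are
$$Z_u=z_{u,+}+z_{u,-},\qquad \sigma_u=\frac{z_{u,+}-z_{u,-}}{Z_u}.$$
These satisfy
$$z_{u,+}(1-\sigma_u)+z_{u,-}(-1-\sigma_u)=0.\tag{1}$$
Define $\psi(\rho)=\min\{\rho-1,B\}$ for $\rho\ge1$, and $\psi(\rho)=-\rho\,\psi(1/\rho)$ for $\rho<1$. Then $\psi\ge-1$, and $\psi$ extends continuously to $[0,\infty]$. Consider the following maps, each defined on the simplex of the sources it involves.

- The *anchor* on $u$ is $G_{u,\pm}=\pm1-\sigma_u$.
- The *link* with head $u$ and tails $v_1,\dots,v_d$ is
$$G_{u,\pm}=\chi\cdot(\pm1-\sigma_u)\prod_{i=1}^d\sigma_{v_i},\qquad G_{v_i,\pm}=0.$$
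Here $\chi=\min\{1,(B+1)Z_{\min}/Z_{\max}\}$, with the minimum and maximum weights taken over these $d+1$ units.
- The *tie* on $\{u,v\}$ is $G_{u,\pm}=\alpha\,\psi(Z_v/Z_u)$ and $G_{v,\pm}=\alpha\,\psi(Z_u/Z_v)$.

All three extend continuously to the closed simplex, the link being zero where $Z_{\min}=0$. The first two are balanced by (1). The third is balanced because $\psi(\rho)+\rho\psi(1/\rho)=0$.

By Corollary 2, they have $(\kappa,\beta)$-realizations with a common $\kappa$ that depends only on $d$. Put $\delta_d=\kappa\beta$, and take $\kappa$ small enough that $\delta_d\le10^{-4}$.

**Step 2: the instance.** Let $a_u=1$ on layer $0$, and let the other $a_u$ be independent uniform signs. A *copy of mass $\mu$* of a realization uses fresh input points. The participating sources give these points $\mu$ times their probability in the realization. All other sources give them probability zero and predict $1/2$ there. We take the following copies.

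- For each unit of layer $0$, take an anchor of mass $1/C$.
- For each head $u$ in a layer $t\ge1$, and each choice of one tail from each block of layer $t-1$, take a link $e$ of mass $1/(C\ell^d)$. Flip its labels if $a_e:=a_u\prod_ia_{v_i}$ equals $-1$.
- For each pair of distinct units in the same or adjacent layers, written $u\sim v$, take a tie of mass $1/(3d\ell C)$.

A source spends mass $1/C$ on its anchor or as a head, at most $d/C$ as a tail, and at most $1/C$ on ties. Its remaining mass goes to one extra point, with label $0$, at which every predictor equals $1/2$. Sources not owned by a unit are supported on that point. The marginals and predictors do not depend on the signs.

On each copy, the factor $\mu$ cancels in the definition of $h_z$. Summing over copies gives $\epsilon\le\frac14+\kappa\beta$ and
$$\Big|L_{u,\pm}(z)-\frac14-\frac\kappa C\big[W_u+(\pm1-\sigma_u)S_u\big]\Big|\le\kappa\beta,\qquad W_u=\frac{\alpha}{3d\ell}\sum_{v\sim u}\psi\Big(\frac{Z_v}{Z_u}\Big).$$
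Here $S_u=1$ on layer $0$. On the other layers,
$$S_u=a_u\,\mathbb E\Big[\chi\prod_{i=1}^da_{v_i}\sigma_{v_i}\Big],$$
where the expectation is over a uniformly chosen link with head $u$.

**Step 3: a robust vector encodes the last layer.** Let $z$ be $\delta_d$-robust. Then, for every unit and both signs,
$$W_u+(\pm1-\sigma_u)S_u\le3C\beta=\alpha.\tag2$$
Averaging with the weights $z_{u,\pm}/Z_u$ and using (1) gives $W_u\le\alpha$. Since $\psi\ge-1$ and $u$ has fewer than $3d\ell$ neighbors, we also have $W_u\ge-\alpha$. Choosing the sign $a_u$ in (2) then gives
$$(1-a_u\sigma_u)\,a_uS_u\le2\alpha.\tag3$$
Call $u$ *correct* if $a_u\sigma_u\ge1-4\alpha$. By (3), $u$ is correct whenever $a_uS_u\ge1/2$. In particular, every unit of layer $0$ is correct.

We show by induction that each layer has at most $\alpha\ell$ incorrect units. Fix $t\ge1$, and let $u_0$ have the least weight in layers $t-1$ and $t$. Call a unit $v$ of these two layers *heavy* if $Z_v>(B+1)Z_{u_0}$, and let $H$ be the number of heavy units. Each of them is a neighbor of $u_0$, and $W_{u_0}\le\alpha$, so
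$$BH-3d\ell\le\sum_{v\sim u_0}\psi(Z_v/Z_{u_0})\le3d\ell .$$
Thus $H\le6d\ell/B=\alpha\ell$.

Let $u$ be a unit of layer $t$ that is not heavy. At most $2\alpha\ell$ units of layer $t-1$ are heavy or incorrect. By a union bound over the blocks, a random link with head $u$ avoids all of them with probability at least $1-2\alpha$. For such a link, $\chi=1$ and $\prod_ia_{v_i}\sigma_{v_i}\ge1-4d\alpha$. Every other link contributes at least $-1$. Hence
$$a_uS_u\ge(1-2\alpha)(1-4d\alpha)-2\alpha\ge1-8d\alpha=\tfrac12 .$$
So only heavy units of layer $t$ can be incorrect, which completes the induction. For the last layer we obtain
$$\frac1{d\ell}\sum_{u\in\text{layer }T}a_u\sigma_u\ge(1-\alpha)(1-4\alpha)-\alpha>\frac12.\tag4$$

**Step 4: each round reveals one layer.** The exact answer to a query addressed to a source of unit $u$ has the form
$$c_0+\sum_{\text{links }e\ni u}c_e\,a_e,\qquad|c_e|\le\frac1{C\ell^d},$$
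with coefficients determined by the query. For sources outside the units, the answer does not depend on the signs. The *truncated answer* in round $t$ omits all links whose head lies beyond layer $t$.

Fix the randomness of the algorithm, and run it with truncated answers for at most $M$ queries. By induction, the queries of round $t$ depend only on the signs of layers $0,\dots,t-1$. The links omitted in that round involve only layers $t,\dots,T$.

Given the earlier signs, the omitted sum is therefore $a_uP$, where $P$ is a combination of at most $(d+1)\ell^d$ distinct monomials of degree $d$ in independent uniform signs. By orthogonality, $\mathbb E[P^2]\le\ell^{-d}$.

The hypercontractive inequality states that $\|P\|_q\le(q-1)^{d/2}\|P\|_2$ for such a polynomial and any $q\ge2$ (O'Donnell, 2014, Theorem 9.21). With $q=\ln(100M)$, Markov's inequality gives
$$\Pr\big[|P|>\tau\big]\le\Big(\frac{(q/\ell)^{d/2}}{\tau}\Big)^{q}\le8^{-dq/2}\le\frac1{100M}.$$
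So all truncated answers are valid with probability at least $0.99$.

If the algorithm uses fewer than $T$ rounds, its output in this run is independent of the signs of layer $T$. By Hoeffding's inequality, (4) then holds with probability at most $e^{-d\ell/8}\le0.01$.

Finally, consider the oracle that gives the truncated answer when it is valid, and the exact answer otherwise. This oracle is valid, and against it the algorithm succeeds with probability at most $0.02$ on average over the signs. The same bound therefore holds for some fixed choice of signs. ∎

Taking $d=1$, $\tau=\delta/20$ and $M=p^2$, we obtain an absolute constant $c>0$ such that
$$Q(p,\delta)\ge c\,\frac{\delta^2p}{\log p}-2\qquad\text{for all }\delta\le\delta_1.\tag5$$
Next, fix $A,\theta>0$ and take $d>2A/\theta$. With $p^A$ queries of tolerance $p^{-A}$, we have $\ell=o(p^\theta)$. For large $p$, at least $p^{1-\theta}$ rounds are then needed to reach the constant accuracy $\delta_d$. This covers fixed-point iteration, gradient descent, and any implementation of the DC algorithm that accesses the labels only through such queries.

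### 3.3 Arbitrary accuracy

**Theorem 4.** *There are absolute constants $c,n_0>0$ such that, with $b=\log_2(1/\delta)$,*
$$Q(p,\delta)\ge2^{\,c\min\{p,\,b\}}\qquad\text{whenever }\min\{p,b\}\ge n_0 .$$

The proof is given in Appendix A. It uses the bound on $\kappa$ in Lemma 1 to encode an arbitrary $n$-player binary-action game in $2n$ sources, at scale $2^{-O(n)}$.

## 4 Algorithm

We now give the upper bounds. Both algorithms find a fixed point for a surrogate of the losses. The first needs the surrogate to be accurate only at that point. The second builds a surrogate that is accurate everywhere. All evaluations have tolerance $\delta/20$.

### 4.1 Surrogate problem

Let $\Delta_\delta=\{z\in\Delta: z_k\ge\delta/(2p)\text{ for all }k\}$.

**Lemma 5.** *For any continuous $g\colon\Delta_\delta\to[0,1]^p$, there is $z\in\Delta_\delta$ such that*
$$\max_kg_k(z)-z\cdot g(z)\le\delta/2.\tag6$$
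*If also $|g_k(z)-L_k(z)|\le\delta/4$ for all $k$ at this point, then $\gamma(z)\le\delta$.*

*Proof.* By Brouwer's theorem, some $z$ equals the Euclidean projection of $z+g(z)$ onto $\Delta_\delta$. Then $z\cdot g(z)\ge z'\cdot g(z)$ for all $z'\in\Delta_\delta$. Taking $z'=(1-\frac\delta2)e_k+\frac{\delta}{2p}\mathbf 1$ gives (6). Replacing $g$ by $L$ changes each of the two terms in (6) by at most $\delta/4$. ∎

### 4.2 Many sources

The algorithm maintains a surrogate $g_k$ for each source and repeats the following steps.

1. Choose $z$ satisfying (6) and evaluate it, obtaining answers $\widehat L_1,\dots,\widehat L_p$.
2. If $|\widehat L_k-g_k(z)|\le\delta/5$ for all $k$, return $z$.
3. Otherwise, pick a violating $k$ and update $g_k$ in the direction $s=\operatorname{sign}(\widehat L_k-g_k(z))$, as specified below.

**Theorem 6.** *A vector $z$ with $\gamma(z)\le\delta$ can be found with at most $445\,p/\delta^2+1$ evaluations. If the learner knows nothing about the instance except $p$, then $O\big(p^2\delta^{-2}\log(p/\delta)\big)$ evaluations suffice.*

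*Proof.* By Lemma 5, a returned vector satisfies $\gamma(z)\le\delta$. At an update,
$$s\,\big(L_k(z)-g_k(z)\big)>\lambda:=3\delta/20 .$$
It remains to bound the number of updates for each source.

*Known marginals and predictors.* In the Hilbert space $L^2(D_k)\times\mathbb R$, let
$$w^*=\big(\mathbb E[y|x],\ \mathbb E_{D_k}[y^2]\big),\qquad\varphi(z)=(-2h_z,\ 1).$$
Then $L_k(z)=\mathbb E_{D_k}[h_z^2]+\langle w^*,\varphi(z)\rangle$, with $\|w^*\|^2\le2$ and $\|\varphi(z)\|^2\le5$. Define $g_k$ by the same formula with an estimate $w$ in place of $w^*$, clipped to $[0,1]$. Start from $w=0$, and update by
$$w\leftarrow w+\frac{s\lambda}{5}\,\varphi(z).$$
Since $L_k(z)\in[0,1]$, undoing the clipping can only enlarge the error, so $s\langle w^*-w,\varphi(z)\rangle>\lambda$ before the update. Thus $\|w^*-w\|^2$ decreases by at least $2\lambda^2/5-\lambda^2/5=\lambda^2/5$. Each source has at most $10/\lambda^2\le445/\delta^2$ updates.

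*Unknown instance.* The loss of $h_z$ at $(x,y)$ depends only on the *type*
$$a=\Big(\big(D_j(x)/\max_iD_i(x)\big)_j,\ \big(h_j(x)\big)_j,\ y\Big)\in[0,1]^{2p+1}.$$
Denote this loss by $\varphi_a(z)$. With this normalization, the denominator of $h_z$ is at least $\delta/(2p)$ on $\Delta_\delta$. Rounding the coordinates of $a$ up to multiples of $1/K$ therefore changes $\varphi_a(z)$ by at most $2(6p/\delta+1)/K$. This is at most $\lambda/2$ for some integer $K=O(p/\delta^2)$.

Let $\mathcal A$ be the set of all possible rounded types, so that $|\mathcal A|\le(K+1)^{2p+1}$. For each $k$, there is a distribution $w^*$ on $\mathcal A$ with $|L_k(z)-\langle w^*,\varphi(z)\rangle|\le\lambda/2$ throughout $\Delta_\delta$.

Take $g_k=\langle w,\varphi\rangle$, starting from the uniform distribution $w$. At an update, multiply $w_a$ by $e^{2s\lambda\varphi_a(z)}$ and normalize. By Hoeffding's lemma, $\mathrm{KL}(w^*\|w)$ decreases by at least
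$$2s\lambda\langle w^*-w,\varphi(z)\rangle-\lambda^2/2\ge\lambda^2/2 .$$
Each source thus has at most $2\ln|\mathcal A|/\lambda^2=O(p\,\delta^{-2}\log(p/\delta))$ updates. ∎

Together with (5), this determines $Q(p,\delta)$ within a factor $O(\log p)$ for each fixed $\delta\le\delta_1$. The second statement shows that the general exponential bound fails even when the learner sees nothing but function values.

### 4.3 High accuracy

**Theorem 7.** *There is an absolute constant $C$ such that one round of at most $\big(C\ln^2(2p/\delta)\big)^p$ evaluations suffices to find $z$ with $\gamma(z)\le\delta$. The learner needs to know only $p$.*

*Proof.* For a positive vector $c$, consider the box of points $z$ with $z_k=c_k(1+s_k/4)$ and $s\in[-1,1]^p$. Taking each $c_k$ among the powers of $5/6$, we cover $\Delta_\delta$ by the interiors of $O(\ln(2p/\delta))^p$ such boxes. On one box,
$$h_z(x)-y=\frac{\sum_kw_k(1+s_k/4)(h_k(x)-y)}{1+w\cdot s/4},\qquad w_k=\frac{c_kD_k(x)}{\sum_jc_jD_j(x)}.$$
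The numerator is affine in $s$ and at most $5/4$ in absolute value, and $|w\cdot s/4|\le1/4$. Square this expression, truncate the series of $(1+t)^{-2}$, and take expectations. This shows that each $L_k$ is within $\delta/100$, on the box, of a polynomial $P_k(s)$ of total degree at most $n=O(\ln(2/\delta))$.

Let $\Gamma=\{\cos(i\pi/(4n)):0\le i\le4n\}^p$. We claim that every polynomial $P$ of total degree at most $n$ satisfies
$$\max_{[-1,1]^p}|P|\le2\max_\Gamma|P|.\tag7$$
Let the maximum on the left be attained at $\cos\vartheta$, with the cosine taken coordinatewise. Choose $\xi$ with $\|\xi\|_\infty\le\pi/(8n)$ and $\cos(\vartheta+\xi)\in\Gamma$. Then $F(t)=P(\cos(\vartheta+t\xi))$ is a finite combination of functions $e^{i\omega t}$ with real $|\omega|\le\pi/8$. For such a function, Bernstein's inequality gives $\sup_{\mathbb R}|F'|\le(\pi/8)\sup_{\mathbb R}|F|$ (Boas, 1954, Chapter 11). Hence $|F(1)|\ge(1-\pi/8)|F(0)|$, which proves (7).

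Evaluate the losses on the grid $\Gamma$ of every box. For each box and each $k$, choose a polynomial $\widehat P_k$ of degree at most $n$ within $6\delta/100$ of the answers. One exists, since $P_k$ qualifies. By (7), $|\widehat P_k-P_k|\le24\delta/100$ on the box, so $|\widehat P_k-L_k|\le\delta/4$ there.

Join these polynomials by a partition of unity and clip to $[0,1]$. The resulting surrogate is continuous and within $\delta/4$ of $L$ on $\Delta_\delta$, and Lemma 5 applies. The number of evaluations is $(4n+1)^p$ per box. ∎

## 5 Conclusion

Finding a robust weight vector takes far fewer evaluations than finding a general Brouwer fixed point. At fixed accuracy the cost is linear in the number of sources, up to a logarithmic factor, and parallel queries do little to reduce the number of rounds. Exponential cost appears only when both the number of sources and the number of digits are large.

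Our upper bounds count evaluations, and we do not claim that the surrogate problem can be solved in polynomial time. The lower bounds use very small constants and allow adversarial errors within the tolerance. They do not apply to a learner who can pool labeled samples. They also concern a single weight vector: for an average of several combinations, the standard multiplicative-weights argument (Freund and Schapire, 1999) needs only $O(\delta^{-2}\log p)$ evaluations. Requiring a single vector thus raises the number of rounds from logarithmic to nearly linear. The remaining factor $\log p$ and the exact exponent of $1/\delta$ are open.

## References

- E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. In *COLT*, 2022.
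- X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*, 55(3), 2008.
- C. Cortes, M. Mohri, A. T. Suresh, and N. Zhang. A discriminative technique for multiple-source adaptation. In *ICML*, 2021.
- C. Cortes, M. Mohri, and Y. Zhong. A theoretical framework for modular learning of robust generative models. arXiv:2602.17554, 2026.
- G. Debreu. Excess demand functions. *J. Math. Econom.*, 1, 1974.
- Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games Econom. Behav.*, 29, 1999.
- P. W. Goldberg and A. Roth. Bounds for the query complexity of approximate equilibria. *ACM Trans. Econ. Comput.*, 4(4), 2016.
- M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.
- M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5(4), 1989.
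- J. Hoffman, M. Mohri, and N. Zhang. Multiple-source adaptation for regression problems. arXiv:1711.05037, 2017.
- J. Hoffman, M. Mohri, and N. Zhang. Algorithms and theory for multiple-source adaptation. In *NeurIPS*, 2018.
- S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 40(3), 2011.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.
- J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.*, 132(1), 1997.
- Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation with multiple sources. In *NIPS*, 2008.
- R. Mantel. On the characterization of aggregate excess demand. *J. Econom. Theory*, 7, 1974.
- R. Mantel. Homothetic preferences and community excess demand functions. *J. Econom. Theory*, 12, 1976.
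- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10(4), 1994.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016. arXiv:1606.04550.
- H. Sonnenschein. Do Walras' identity and continuity characterize the class of community excess demand functions? *J. Econom. Theory*, 6, 1973.
- N. Zemer, Y. Mansour, and S. Fine. Convex information-theoretic formulation for source-free multiple-source domain adaptation. arXiv:2612.35825, 2026.

## Appendix A. Proofs

### Proof of Lemma 1

Let $N\ge n$ be an integer, to be chosen below, and let $\mathcal T=\{l/(10N):l=-N,\dots,N\}$. The Lagrange basis polynomial of the node $t=l/(10N)$ is
$$\Lambda_t(\xi)=\prod_{l'\ne l}\frac{10\xi-l'/N}{(l-l')/N}.$$
Let $b_{i,t}$ be $(-1)^{n_i-1}n_i$ times its coefficient of $\xi^{n_i}$. Since $\sum_tt^q\Lambda_t(\xi)=\xi^q$ for $0\le q\le2N$,
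$$\sum_{t\in\mathcal T}b_{i,t}\,t^q=(-1)^{n_i-1}n_i\,\mathbf 1[q=n_i]\qquad(0\le q\le2N).\tag8$$
As a polynomial in $10\xi$, the numerator of $\Lambda_t$ has coefficients of absolute value at most $4^N$. The denominator has absolute value $(N+l)!\,(N-l)!/N^{2N}\ge e^{-2N}$. Hence $|b_{i,t}|\le A:=n\,10^n30^N$.

For $|u|,|v|\le1$ and $t\in\mathcal T$,
$$\frac{1+tv}{1+tu}=1+(v-u)\sum_{q\ge1}(-u)^{q-1}t^q .$$
Using (8) for $q\le2N$ and $|t|\le1/10$ for the remaining terms, we get
$$\Big|\sum_tb_{i,t}\frac{1+tv}{1+tu}-n_i(v-u)u^{n_i-1}\Big|\le(2N+1)\,n\,10^n\,(0.3)^N\le\frac\beta{2m},\tag9$$
where the last inequality holds for some $N=O(n+\log(m/\beta))$.

Let $\mathcal X=[m]\times\mathcal T\times[r]$, $S=|\mathcal X|$ and $s=2AS\kappa$. If $C_0$ is large enough, the hypothesis on $\kappa$ implies $\kappa\le\beta/(8A^2S^2)$. Then $s^2\le\kappa\beta/2$ and $s\le1/2$. At the point $x=(i,t,k)$, define
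$$D_j(x)=\frac{1+tv_{i,j}}{S},\qquad h_j(x)=\frac12+s\,\mathbf 1[j=k],$$
$$D(1|x)=\frac{1+f(x)}2,\qquad D(0|x)=\frac{1-f(x)}2,\qquad f(x)=\frac{b_{i,t}\,c_{k,i}}{2A(1+tv_{i,k})}.$$
Each $D_j$ is positive, and sums to one because $\mathcal T$ is symmetric. Also $|f|\le1$.

The prediction $\frac12+a$ has conditional loss $\frac14-af(x)+a^2$. For $z\in\Delta^\circ$,
$$h_z(x)=\frac12+s\,\frac{z_k(1+tv_{i,k})}{1+t\,v_i\cdot z}.$$
Therefore, up to an error of at most $s^2\le\kappa\beta/2$,
$$L_j(z)=\frac14-\kappa\sum_{i,k}z_kc_{k,i}\sum_tb_{i,t}\frac{1+tv_{i,j}}{1+t\,v_i\cdot z}.$$
Apply (9) with $v=v_{i,j}$ and $u=v_i\cdot z$. Since $\sum_{i,k}z_k|c_{k,i}|\le m$, we obtain, up to a total error of at most $\kappa\beta$,
$$L_j(z)=\frac14-\kappa\sum_kz_k\,\nabla G_k(z)\cdot(e_j-z).$$
Differentiating the identity $\sum_kz_kG_k(z)=0$ in the direction $e_j-z$, which is tangent to $\Delta$, gives
$$G_j(z)+\sum_kz_k\,\nabla G_k(z)\cdot(e_j-z)=0 .$$
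This proves the first property of a realization.

The second follows by letting $z\to e_j$, since then $h_z\to h_j$, and $G_j(e_j)=0$ by balance. The third follows from $s^2\le\kappa\beta$. Flipping the labels negates $f$, which is the same as negating every $c_{k,i}$. ∎

### Proof of Theorem 4

Consider games with $n$ players, actions $\{0,1\}$ and payoffs $U_i\in[0,1]$. For a mixed profile $\pi$, let
$$R_{i,a}(\pi)=U_i(a,\pi_{-i})-U_i(\pi).$$
Rubinstein (2016, Corollary 1.9) proved that, for some constant $\epsilon_0\in(0,1)$, any bounded-error randomized algorithm needs $2^{\Omega(n)}$ payoff queries at pure profiles to find $\pi$ with $\max_{i,a}R_{i,a}(\pi)\le\epsilon_0$.

Take $n\ge2$ and $2n$ sources $(i,a)$. For $z\in\Delta^\circ$, put
$$Z_i=z_{i,0}+z_{i,1},\qquad\pi_i(a)=\frac{z_{i,a}}{Z_i},\qquad\Pi=\prod_{i=1}^n(nZ_i),\qquad W_i=n\Big(\sum_lZ_l^2-Z_i\Big).$$
By the arithmetic-geometric mean inequality, $\Pi\le1$. The map
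$$G_{i,a}=W_i+\Pi\,R_{i,a}(\pi)$$
is balanced, because $\sum_iZ_iW_i=0$ and $\sum_a\pi_i(a)R_{i,a}=0$. It is also a polynomial, since
$$\Pi\,R_{i,a}=n^n\sum_{\omega\in\{0,1\}^n}\big(U_i(a,\omega_{-i})-U_i(\omega)\big)\prod_lz_{l,\omega_l}.$$
Each product is a combination of powers of linear forms:
$$\prod_lz_{l,\omega_l}=\frac1{2^nn!}\sum_{\xi\in\{\pm1\}^n}\Big(\prod_l\xi_l\Big)\Big(\sum_l\xi_lz_{l,\omega_l}\Big)^n .$$
As $n^n/(2^nn!)\le2^n$ and $n\le2^n$, the map $G/2^n$ has the form required by Lemma 1. It uses $m=4^n+2n$ powers of linear forms, none of which depends on the game.

Let $\beta=\epsilon_0/(8n)$. Apply the lemma to $G/2^n$ with parameters $2^n\kappa$ and $\beta/(40\cdot2^n)$. For an absolute constant $C_1$, this gives a $(\kappa,\beta/40)$-realization of $G$ for every $\kappa\le2^{-C_1n}$, with marginals and predictors independent of the game.

Choose $n=\lfloor\min\{p/2,\,c_1b\}\rfloor$, with $c_1>0$ an absolute constant small enough that $\kappa=\delta/\beta$ is admissible. Put the remaining $p-2n$ sources on one new point, with label $0$ and all predictions $1/2$. Their losses always equal $1/4$. We ignore their weights and renormalize the others.

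*A robust vector gives an equilibrium.* If $z$ is $\delta$-robust, then $G_{i,a}(z)\le2\beta$ for all $i$ and $a$. Averaging over $a\sim\pi_i$ gives $W_i\le2\beta$. Since $n\sum_lZ_l^2\ge1$, we have $W_i\ge1-nZ_i$, and so $nZ_i\ge1-2\beta$ for all $i$. Since $\sum_inZ_i=n$, it follows that
$$nZ_i\le1+2\beta(n-1),\qquad W_i\ge-2\beta(n-1),\qquad\Pi\ge1-2\beta n\ge\tfrac12 .$$
Hence $\Pi R_{i,a}\le2\beta n$, and $R_{i,a}(\pi)\le4\beta n=\epsilon_0/2$.

*Payoff queries simulate evaluations.* Write $Q=Q(p,\delta)$. Given $z$, estimate each $R_{i,a}(\pi)$ from $O(\beta^{-2}\log(n(Q+1)))$ pure profiles sampled from $\pi$, and answer
$$\tfrac14+\kappa\big(W_i+\Pi\,\widehat R_{i,a}\big).$$
By Hoeffding's inequality, with probability at least $0.99$ all estimates in all $Q$ evaluations are within $\beta/40$. Every answer is then within $\kappa\beta/20=\delta/20$ of the true loss.

We thus obtain an $\epsilon_0/2$-equilibrium with probability at least $0.65$. Repeating a constant number of times, and testing each candidate by sampling, gives an $\epsilon_0$-equilibrium with any desired constant probability. The total number of payoff queries is at most $\mathrm{poly}(n)\,(Q+1)\log(Q+2)$. Rubinstein's bound now gives $Q\ge2^{\Omega(n)}$. ∎

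## Appendix B. Smoothed combinations

The rule $h_z^\eta$ of Hoffman et al. (2017) replaces each $z_kD_k(x)$ by $z_kD_k(x)+\nu/p$, where $\nu=\eta/|\mathcal X|$. We show that Theorem 3 holds, with $\delta_d/4$ in place of $\delta_d$, for algorithms that may also return any $z\in\Delta$ together with any $\eta>0$.

Halve all masses in the instance of Theorem 3. Give each source $k$ a private set of $N$ new points of mass $1/(2N)$ each, at which the label is $0$, $h_k=0$, and all other predictors equal $1$. The largest loss of a source predictor on its own domain is now $\epsilon/2$. A statistical query to the new instance can be answered with one query to the old instance.

Suppose that $h_z^\eta$ has loss at most $\epsilon/2+\delta_d/4$ on every source. If $\nu\ge z_k/(2N)$ for some $k$, then $h_z^\eta\ge1/4$ on the private points of $k$. At each old point, its loss is at least $\frac14-\sqrt{\delta_d}$. Its loss on source $k$ is then at least
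$$\tfrac12\big(\tfrac14-\sqrt{\delta_d}\big)+\tfrac1{32}.$$
This exceeds $\epsilon/2+\delta_d/4$, because $\epsilon\le\frac14+\delta_d$ and $\delta_d\le10^{-4}$.

Hence $\nu<z_k/(2N)$ for every $k$, and in particular $z\in\Delta^\circ$. Let $\mu$ be the least positive marginal probability in the old instance. At every old point, $|h_z^\eta-h_z|\le1/(N\mu)$. For $N\ge4/(\mu\delta_d)$, the two losses there differ by at most $\delta_d/2$. So $z$ is $\delta_d$-robust for the old instance, and Theorem 3 applies. ∎
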